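# Nested Strips: Near-Optimal Recomputation for RAM Constrained Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A Convolutional Neural Network (CNN) can run in less working memory if some activations are discarded and computed again. The memory lower bound in the RNNPool paper of Saha et al. [1] excludes all such executions. In this paper, we remove that restriction. For every chain of convolutions and every budget $R\ge0$ of repeated work, we give an explicit quantity $\Phi(R)$ such that any execution order needs memory $\Phi(R)$, and an order based on nested strips needs at most $7\Phi(R)$. Both bounds hold up to an additive term independent of the image size and of $R$. Depth, channel counts, kernel sizes, strides and layer costs are arbitrary. For an $m\times n$ output with $m\ge n$, we reduce the gap to $e^2/4<1.85$ when $m\ll R\ll mn$, and find the exact leading constant when $R\ll m$. We also determine the exact optimum for the restricted orders considered in [1].

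## 1 Introduction

On a microcontroller, the intermediate activations of a CNN often decide whether the network can run at all. Their footprint depends on the execution order. One can keep a few rows of each layer, split the image into patches and recompute their overlaps, or mix these choices across layers. To certify that a network does not fit a device at a given compute budget, a lower bound must cover all of these orders.

Saha et al. [1, Proposition 1] consider an $l$-layer network with stride 1 and an $m\times n$ output, $m\ge n$. If layer $q$ has $c_q$ channels and an output has a receptive field of side $2k_q+1$ in it, their memory lower bound is

$$2(n-1)\sum_{q=1}^{l-1}c_qk_q. \tag{1}$$

They assume that a computed activation stays in memory until every *final output* depending on it is finished. We call such orders **retaining**. This rule forbids recomputation. It also forbids evicting an activation as soon as the next layer has consumed it. Without the rule, (1) can exceed the true requirement by a factor of about $l/2$, even when nothing is computed twice (Section 5).

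In this paper, we study unrestricted orders. The architecture enters our bounds through one concave function, computed by a one-line recursion. Each of its breakpoints is a time scale beyond which some activations are cheaper to recompute than to keep. The lower bound adds one isoperimetric inequality per time scale, and the upper bound nests strips whose widths match these scales.

Our contributions are:

- A lower bound and a matching order for **every recomputation budget**, with a multiplicative gap independent of the architecture (Proposition 1).
- The exact leading constant for small budgets, and a gap below $1.85$ for intermediate budgets (Proposition 2).
- The exact optimum for retaining orders, which is strictly larger than (1) (Proposition 3).

## 2 Related Work

**Memory bounds for convolutions:** The closest work is [1], which proves (1), states a strided version, and matches it by a row-wise order up to boundary terms. The stopping times in our Claim 3 and Proposition 3 are adapted from its proof. Gural and Murmann [2] optimize the in-place evaluation of one convolution, and Busoye et al. [3] correct and extend their analysis. These bounds do not allow recomputation.

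**Fused and patch-based execution:** Line buffers, overlapping tiles and per-layer choices between storing and recomputing are established techniques [4–7], as is multi-level tiling [8]. LoopTree [9] and msf-CNN [10] search families of such schedules. Our order uses the same ingredients. What we add is a rule for choosing the widths and the stored layers, with a guarantee against all orders.

**Rematerialization:** Our model is the black pebble game [11]. Kumar et al. [12] construct schedules from tree decompositions. Fomin et al. [13] give min-cut certificates for orders without recomputation, and hardness results and algorithms for capped recomputation. Neither work determines the trade-off for the pixel-level graph of a CNN.

**Isoperimetric bounds:** Cutting a computation into time windows goes back to Hong and Kung [14]. Hupp and Jacob [15] find the sharp constant for the non-compulsory I/O of one two-dimensional star stencil. Our two-layer case is an analogue of their result. The general case differs in two ways:

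a. Recomputing a node creates new demands on earlier layers, so a miss has no fixed price.

b. Layers have different natural time scales, so bounds for several window lengths must be added.

Concave costs of grid numberings were studied by Mitchison and Durbin [16]. We also use three standard devices: summing memory over time [17], rent-or-buy accounting [18], and geometric rounding with a random offset [19].

## 3 What is a nested-strip order?

### 3.1 Networks and Execution Orders

The network has layers $1,\dots,l$. Layer $l$ is an $m\times n$ grid of output nodes, with $m\ge n$. For $q<l$, layer $q$ has $c_q$ channels, and evaluating one of its nodes costs $\omega_q>0$.

Layer $q+1$ reads layer $q$ through $r_q\times r_q$ windows with stride $s_q\le r_q$ and no padding. We assume $r_q>s_q$ for some $q$. The graph recording which channels of layer $q+1$ read which channels of layer $q$ is nonempty and biregular. This includes dense, grouped and depthwise convolutions, and pooling.

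An **execution order** starts with empty memory and is a sequence of evaluations and evictions. A node can be evaluated when its parents are in memory, and then enters memory itself. As in (1), only intermediate nodes count: the input can be read freely, and each output is evaluated once and written out.

The **repeated work** is the total cost of all evaluations other than the first of each node. Let $S^*(R)$ be the least peak memory, in nodes, of an order with repeated work at most $R$.

Put $\sigma_l=1$, $D_l=0$, and for $q<l$,

$$\sigma_q=s_q\sigma_{q+1},\quad \delta_q=\frac{r_q-s_q}{\sigma_q},\quad D_q=\delta_q+D_{q+1},\quad \bar c_q=c_q\sigma_q^2,\quad \bar w_q=\omega_q\bar c_q .$$

Draw the nodes of each channel of layer $q$ as half-open squares of side $1/\sigma_q$ tiling

$$\Omega_q=(-D_q,m]\times(-D_q,n].$$

The first coordinate points down and the second points right. The window of a node of layer $q+1$ is then the Minkowski sum of its square with $B_q=[-\delta_q,0]^2$. A unit area of layer $q$ holds $\bar c_q$ nodes and costs $\bar w_q$ to evaluate. With stride 1, we have $D_q=2k_q$ and $\bar c_q=c_q$.

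### 3.2 The Cost Profile

For $z\ge0$, define

$$f_0(z)=0,\qquad f_q(z)=\min\{\bar c_qz,\ \bar w_q+f_{q-1}(z)\},\qquad \phi(z)=\sum_{q=1}^{l-1}\delta_qf_q(z). \tag{2}$$

The minimum compares keeping layer $q$ for time $z$ with rebuilding it from the previous layer. These functions are concave, nondecreasing, bounded, piecewise linear and zero at zero. Hence there is a unique expansion

$$\phi(z)=\sum_{j=1}^Ja_j\min(z,\theta_j),\qquad a_j>0,\quad 0<\theta_1<\dots<\theta_J .$$

We use three of its moments:

$$\kappa=\sum_ja_j=\sum_q\bar c_q\delta_q,\qquad \Lambda=\sum_ja_j\sqrt{\theta_j},\qquad K=\sum_ja_j\theta_j=\sum_q\bar w_qD_q .$$

### 3.3 The Order

The parameters are real widths $0<\beta_1\le\dots\le\beta_J\le n$. Let $\gamma_1<\dots<\gamma_H$ be their distinct values, and put $\gamma_0=0$ and $L=\lceil D_1\rceil$. Set $b_{-1}=b_0=L$. For $1\le i\le H$, let $b_i$ be the least multiple of $L$ that is at least $\gamma_i+(H+1)L$.

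**Strips:** For $-1\le i\le H$, cut the output at the multiples of $b_i$ to obtain the strips of level $i$. The cuts are vertical if $H-i$ is even and horizontal otherwise. Number the strips from the left or from the top. Levels $-1$ and $0$ divide the output into *tiles* with sides at most $L$. The level of an interior line between tiles is the largest $i$ for which it is a cut.

**Cached layers:** For $0\le i\le H$, choose $z_i>0$, not a breakpoint of $\phi$, such that $\theta_j<z_i$ exactly when $\beta_j\le\gamma_i$. Put $z_{-1}=z_0$. A line of level $i$ *caches* layer $q$ if $f_q(z_i)=\bar c_qz_i$. The top and left borders cache nothing. For each line, including these borders, define

$$o_l=0,\qquad p_q=o_{q+1}+\delta_q,\qquad o_q=\begin{cases}0&\text{if the line caches }q,\\ p_q&\text{otherwise.}\end{cases}$$

Layer $q$ is needed to depth $p_q$ behind the line and is evaluated to depth $o_q$. Both are multiples of $1/\sigma_q$ and are at most $D_q$.

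**Pieces:** Consider a tile $Q=(x_0,x_1]\times(y_0,y_1]$. Use $o,p$ for its top line and $o',p'$ for its left line. In all channels of layer $q$, put

$$Q_q=(x_0-o_q,x_1]\times(y_0-o'_q,y_1],\qquad Q_q^+=(x_0-p_q,x_1]\times(y_0-p'_q,y_1].$$

The tile receives three pieces from its neighbors:

- The *top band* $(x_0-p_q,x_0]\times(y_0,y_1]$, in the layers cached by its top line, comes from the upper neighbor.
- The *left band* $(x_0,x_1]\times(y_0-p'_q,y_0]$, in the layers cached by its left line, comes from the left neighbor.
- The *corner* $(x_0-p_q,x_0]\times(y_0-p'_q,y_0]$, in the layers cached by either line, comes from the last executed of its existing upper and left neighbors.

> **Algorithm 1: Nested strips**
>
> 1. Sort the tiles lexicographically by their strip numbers at levels $H,H-1,\dots,-1$.
> 2. For each tile $Q$ in this order:
>    - For $q=1,\dots,l$, evaluate all nodes of $Q_q$.
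>    - Evict everything except the pieces that executed tiles owe to unexecuted tiles.

## 4 How much memory does inference need?

Below, $C$ and $O(1)$ denote quantities bounded in terms of the architecture and its costs, independently of $m$, $n$ and $R$. Define

$$\Phi(R)=\min\left\{\sum_{j=1}^J\frac{a_j\,mn}{m+n+x_j}\ :\ x_j\ge0,\ \ \sum_{j=1}^Ja_j\theta_jx_j\le R\right\}. \tag{3}$$

Our main result is the following. Its two halves are proved in Appendices A and B.

**Proposition 1.** *For every network of Section 3.1, all $m\ge n\ge1$ and all $R\ge0$,*

$$\Phi(R)-C\ \le\ S^*(R)\ \le\ 7\,\Phi(R)+C .$$

*Algorithm 1 achieves the upper bound. In the lower bound one can take $C=4\kappa^2\sqrt{\theta_J/\theta_1}+2\kappa D_1$.*

The constants improve in the two main ranges of $R$.

**Proposition 2.** *In the same setting:*

*(a) For all $R\ge0$,*

$$\kappa n-C\left(1+\frac{nR}{m}\right)\le S^*(R)\le\kappa n+C .$$

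*(b) For all $R>0$,*

$$\frac{\Lambda^2mn}{R+K(m+n)}-C\ \le\ S^*(R)\ \le\ \min\left\{\frac{e^2}{4}\Lambda^2,\ \kappa K\right\}\frac{mn}{R}+C .$$

Part (a) gives $S^*(0)=\kappa n+O(1)$, and shows that $o(m)$ repeated work cannot change the leading term. Part (b) determines $S^*(R)$ within a factor $e^2/4+o(1)$ when $m\ll R\ll mn$.

For the orders considered in [1], Appendix C gives an exact answer.

**Proposition 3.** *The least peak memory of a retaining order is $\sum_{q<l}\bar c_q\left[D_q(n-1)+(D_q+1)^2\right]$. With stride 1 this equals*

$$2(n-1)\sum_{q=1}^{l-1}c_qk_q+\sum_{q=1}^{l-1}c_q(2k_q+1)^2 .$$

## 5 Evaluation of the Bounds on Network Families

These examples have stride 1 and unit costs.

**One intermediate layer:** With $c$ channels and windows of side $2k+1$, we have $\kappa=\Lambda=K=2kc$. The bounds in Proposition 2(b) meet, giving $S^*(R)=(4+o(1))k^2c^2mn/R$ for $m\ll R\ll mn$.

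**Uniform stacks:** Take $d=l-1$ intermediate layers with $c$ channels and $3\times3$ windows. Then $f_q(z)=c\min(z,q)$, so

$$\kappa=2cd,\qquad K=cd(d+1),\qquad \Lambda=2c\sum_{q\le d}\sqrt q .$$

Summing the inequalities $\tfrac23\left(q\sqrt{q+1}-(q-1)\sqrt q\right)\le\sqrt q$ gives $\Lambda^2\ge\frac89\kappa K$. Thus the gap is at most $9/8$ at every depth.

| Orders | Least memory, to leading order |
|---|---|
| Retaining | $cd(d+1)\,n$ |
| Unrestricted, $R\ll m$ | $2cd\,n$ |
| Unrestricted, $m\ll R\ll mn$ | between $\frac{16}{9}$ and $2$ times $c^2d^2(d+1)\,mn/R$ |

**Unequal widths:** Take one layer with $d^2$ channels followed by $d$ intermediate layers with one channel, all with $3\times3$ windows. Then $f_1(z)=d^2\min(z,1)$, and $f_q(z)=\min(z,d^2+q-1)$ for $q\ge2$. Hence $\Lambda^2\le36d^4$, while $\kappa K\ge4d^5$. The constant $\kappa K$ comes from a single level of strips, so nesting improves on it by a factor proportional to the depth.

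## 6 Conclusions

We determined the trade-off between peak memory and repeated work for chains of convolutions, within a universal factor and an additive constant. The exact leading constant for general networks in the range $m\ll R\ll mn$ remains open.

The additive constant depends on the architecture. Propositions 1 and 2 are therefore informative for large images and $R=o(mn)$. Our model also treats node evaluations as atomic, so it does not cover stored partial sums or algebraic rewritings of a convolution.

## Broader Impact

**Pros:** Bounds over all orders show when further schedule search cannot help and the architecture must change.

**Cons:** Cheaper on-device vision can also make unwanted monitoring cheaper.

## Appendix A. Lower bounds on space with recomputation

### A.1 Solving the minimization

Write $N=mn$ and $h=mn/(m+n)$. The substitution $u_j=N/(m+n+x_j)$ turns (3) into minimizing $\sum_ja_ju_j$ over $0<u_j\le h$, subject to $\sum_ja_j\theta_j(1/u_j-1/h)\le R/N$.

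There is $\lambda>0$ such that

$$u_j=\min\left(h,\sqrt{\lambda\theta_j}\right)\quad\text{satisfies}\quad\sum_ja_j\theta_j\left(\frac1{u_j}-\frac1h\right)=\frac RN . \tag{4}$$

Indeed, the sum is continuous in $\lambda$, tends to infinity as $\lambda\to0$, and vanishes for large $\lambda$. Fix these $\lambda$ and $u_j$.

Each $u_j$ minimizes $u+\lambda\theta_j(1/u-1/h)$ on $(0,h]$. Multiplying by $a_j$ and summing shows that no feasible point has a smaller objective. Also, for each $j$, either $u_j=h$ or $\lambda\theta_j=u_j^2$. Therefore

$$\Phi(R)=\sum_ja_ju_j,\qquad \frac{\lambda R}{N}=\sum_ja_j\left(u_j-\frac{u_j^2}{h}\right). \tag{5}$$

### A.2 Arbitrary budgets

Fix an order with peak memory $S\ge1$ and repeated work at most $R$. Delete any moves after the last output. Every node is an ancestor of an output, so every node is evaluated.

**Time:** The time of a move is one plus the number of outputs evaluated strictly before it. The outputs thus have times $1,\dots,N$. For real $t\in[1,N)$, let $M(t)$ be the memory content after all moves of time at most $t$. For other $t$, let $M(t)$ be empty. Then

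$$\int\#M(t)\,dt\le NS. \tag{6}$$

**Gaps:** For a nonempty set $T=\{t_1<\dots<t_k\}$, put $G_g(T)=\sum_{i<k}g(t_{i+1}-t_i)$. Write $\psi_A(z)=\min(z,A)$. Measuring the union of the intervals $[t_i-A,t_i)$ gives

$$\left|\{t:(t,t+A]\cap T\ne\emptyset\}\right|=A+G_{\psi_A}(T). \tag{7}$$

**Channels:** Select one channel per layer, working backwards from the output. In layer $q$, choose uniformly among the channels read by the selected channel of layer $q+1$. By biregularity, each selected channel is uniform in its layer. Claims 1 and 2 hold for every selection.

Identify a point $x\in\Omega_q$ with the node containing it in the selected channel. Let $E_q(x)$ be the set of times at which this node is evaluated. For $q<l$, let $T_q(x)$ be the set of times at which it is read by the selected channel of layer $q+1$. Both sets are nonempty. Define

$$U_q(g)=\int_{\Omega_q}G_g(E_q(x))\,dx,\qquad V_q(g)=\int_{\Omega_q}G_g(T_q(x))\,dx .$$

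These are linear in $g$, and $U_l=0$.

Finally, put $g_q(z)=\lambda f_q(z/\lambda)$, so that

$$g_q(z)=\min\{\bar c_qz,\ \lambda\bar w_q+g_{q-1}(z)\}.$$

Each $g_q$ is nondecreasing and concave with $g_q(0)=0$, and is therefore subadditive.

**Claim 1.** *For a selected node $x$ of layer $q<l$, let $\mathrm{hold}(x)=|\{t:x\in M(t)\}|$, and let $\mathrm{rep}(x)$ count its repeated evaluations. Then*

$$G_{g_q}(T_q(x))\le\bar c_q\,\mathrm{hold}(x)+\lambda\bar w_q\,\mathrm{rep}(x)+G_{g_{q-1}}(E_q(x)).$$

**Proof.** Let $\tau<\tau'$ be consecutive in $T_q(x)$. Take a read at time $\tau'$, and let $\nu\le\tau'$ be the time of the last evaluation of $x$ before that read. Then $x\in M(t)$ for $\nu\le t<\tau'$.

If $\nu\le\tau$, the node is held throughout $[\tau,\tau')$, and we use $g_q(\tau'-\tau)\le\bar c_q(\tau'-\tau)$.

Otherwise, let $\nu_0$ be the largest element of $E_q(x)$ that is at most $\tau$. It exists because $x$ is read at time $\tau$. The evaluation at time $\nu$ is then a repeat, and

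$$g_q(\tau'-\tau)\le g_q(\tau'-\nu)+g_q(\nu-\tau)\le\bar c_q(\tau'-\nu)+\lambda\bar w_q+g_{q-1}(\nu-\nu_0).$$

By subadditivity, the last term is at most the sum of $g_{q-1}$ over the gaps of $E_q(x)$ between $\nu_0$ and $\nu$.

We have charged only holding time in $[\tau,\tau')$, a repeat in $(\tau,\tau']$, and gaps of $E_q(x)$ whose right endpoints lie in $(\tau,\tau']$. These charges are disjoint for different consecutive pairs. Summing over the pairs proves the claim. ∎

**Claim 2.** *For $q<l$, $A>0$ and $0<u\le\min(h,\sqrt A)$,*

$$V_q(\psi_A)-U_{q+1}(\psi_A)\ge\delta_qN\left(2u-\frac{u^2}{h}-\frac{4S}{u}-2D_1\right).$$

**Proof.** For a finite union of rectangles $X$, let $|X|$ be its area and $\pi(X)$ the sum of the lengths of its two coordinate projections. The area is at most the product of these lengths, so $\pi(X)\ge2\sqrt{|X|}$. If $X$ is nonempty, then

$$|X+B_q|\ge|X|+\delta_q\pi(X)+\delta_q^2. \tag{8}$$

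To see this, dilate in one direction and then in the other. Each step lengthens every nonempty section in its direction by at least $\delta_q$. The first step also lengthens the projection in its direction by at least $\delta_q$. Equality holds in (8) for $X=\Omega_{q+1}$, where $X+B_q=\Omega_q$.

Let $X_p(t)$ be the set of $x\in\Omega_p$ for which $E_p(x)$ meets $(t,t+A]$. The set $T_q(x)$ meets this interval exactly when $x\in X_{q+1}(t)+B_q$. By (7),

$$\int|X_{q+1}(t)|\,dt=A|\Omega_{q+1}|+U_{q+1}(\psi_A),$$

$$\int|X_{q+1}(t)+B_q|\,dt=A|\Omega_q|+V_q(\psi_A).$$

The set $X_{q+1}(t)$ is nonempty for a set of $t$ of measure at least $A$. Subtracting the two identities and using (8), we obtain

$$V_q(\psi_A)-U_{q+1}(\psi_A)\ge\delta_qI(A),\qquad I(A)=\int\pi(X_{q+1}(t))\,dt-A\,\pi(\Omega_{q+1}).$$

For a horizontal or vertical line $\ell$ meeting $\Omega_{q+1}$, put $E(\ell)=\bigcup_{x\in\ell\cap\Omega_{q+1}}E_{q+1}(x)$. By (7), $I(A)$ is the integral of $G_{\psi_A}(E(\ell))$ over both families of lines. Hence $I$ is nondecreasing, and it suffices to bound it when $A=u^2$.

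A node read during $(t,t+A]$ is either evaluated during that interval or belongs to $M(t)$. Since $0\in B_p$, the set $X_{p+1}(t)$ is covered by $X_p(t)$ and the squares of the layer-$p$ nodes in $M(t)$. Each square has area at most 1. Iterating over the layers gives

$$|X_{q+1}(t)|\ge|X_l(t)|-\#M(t).$$

The right side is at most $A+1$, so

$$\sqrt{|X_{q+1}(t)|}\ge\frac{|X_l(t)|-\#M(t)}{\sqrt{A+1}} .$$

Using $\int|X_l(t)|\,dt=AN$ and (6), we get

$$\int\pi(X_{q+1}(t))\,dt\ge2N\left(\sqrt{A+1}-\frac{S+1}{\sqrt{A+1}}\right)\ge2Nu-\frac{4NS}{u}.$$

Finally, $u^2\le h^2\le N$ gives

$$A\,\pi(\Omega_{q+1})=u^2(m+n+2D_{q+1})\le Nu^2/h+2D_1N .$$

Subtracting proves the claim. ∎

**Proof of the lower bound in Proposition 1.** Integrate Claim 1 over $\Omega_q$, sum over $q$, and average over the selected channels. A node of layer $q$ has area $\sigma_q^{-2}$ and is selected with probability $1/c_q$, so it receives weight $1/\bar c_q$. The holding terms therefore total at most $NS$, and the repeat terms total at most $\lambda R$. Since $g_0=0$ and $U_l=0$,

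$$NS+\lambda R\ge\mathbb E\sum_{q<l}\left[V_q(g_q)-U_q(g_{q-1})\right]=\mathbb E\sum_{q<l}\left[V_q(g_q)-U_{q+1}(g_q)\right].$$

If $\delta_q=0$, then $V_q=U_{q+1}$ and the term on the right vanishes. If $\delta_q>0$, every breakpoint of $f_q$ is a breakpoint of $\phi$, because all summands in (2) are concave. For these $q$ we can write

$$g_q=\sum_ja_{qj}\psi_{\lambda\theta_j},\qquad a_{qj}\ge0,\qquad\sum_q\delta_qa_{qj}=a_j .$$

Apply Claim 2 with $A=\lambda\theta_j$ and $u=u_j$. This gives

$$S+\frac{\lambda R}{N}\ge\sum_ja_j\left(2u_j-\frac{u_j^2}{h}\right)-\frac{4\kappa S}{u_1}-2\kappa D_1 .$$

By (5), $S\ge\Phi(R)-4\kappa S/u_1-2\kappa D_1$. If $S\ge\Phi(R)$, there is nothing to prove. Otherwise $S\le\kappa u_J\le\kappa u_1\sqrt{\theta_J/\theta_1}$, which gives the stated constant. ∎

### A.3 Small budgets

**Claim 3.** *If the output is $n\times n$ and at most $r$ nodes are evaluated more than once, then $S\ge\kappa(n-\kappa-r)$.*

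**Proof.** The number $\kappa=\sum_qc_q\sigma_q(r_q-s_q)$ is a positive integer. We may assume $n>\kappa$. Stop when the finished outputs first meet $n-\kappa$ columns or $n-\kappa$ rows. By symmetry, suppose they meet $n-\kappa$ columns. They meet at most $n-\kappa$ rows, so each of these columns has a finished output and at least $\kappa$ unfinished outputs.

Associate the slab $\mathbb R\times(j-1,j]$ with column $j$. Each node lies in at most one slab. Thus at least $n-\kappa-r$ of our columns have slabs in which every node is evaluated exactly once. We show that each such slab contains $\kappa$ stored nodes.

This is immediate if the square of every unfinished output in the slab contains a stored node. Otherwise, take an unfinished output whose square contains none. Every intermediate node inside this square has a child inside it. If that child has not yet been evaluated, then the node, being absent from memory, must be evaluated later. As it is evaluated only once, it has not been evaluated yet. By downward induction on the layer, no node inside the square has been evaluated.

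In contrast, every node inside the square of a finished output has been evaluated. Fix a channel of layer $q$, a channel of layer $q+1$ that reads it, and a vertical line in the slab. Along this line, the latter channel has two adjacent nodes of which exactly one has been evaluated. Their windows overlap along the line in length $\delta_q$. The nodes of the former channel on this segment have been evaluated and will be read again, so they are stored.

Integrating over the lines and summing over channels and layers gives $\sum_q\bar c_q\delta_q=\kappa$ stored nodes in the slab. ∎

## Appendix B. Compute and peak RAM of nested strips

For a line of level $i$, put $\mu_i=\sum_{q\text{ cached}}\bar c_qp_q$ and $\rho_i=\sum_q\bar w_qo_q$. These are its storage and recomputation costs per unit length. Level $-1$ has the same costs as level $0$.

**Claim 4.** *For $0\le i\le H$, we have $\mu_i=\sum_{j:\beta_j>\gamma_i}a_j$ and $\rho_i=\sum_{j:\beta_j\le\gamma_i}a_j\theta_j$.*

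**Proof.** By (2), a cached layer satisfies $p_qf_q(z)\le\bar c_qp_qz$, and any other layer satisfies $p_qf_q(z)\le o_q(\bar w_q+f_{q-1}(z))$. Equality holds at $z=z_i$.

Sum over $q$ and substitute $p_q=o_{q+1}+\delta_q$. The sums $\sum_qo_{q+1}f_q$ and $\sum_qo_qf_{q-1}$ cancel, because $o_l=0$ and $f_0=0$. We obtain $\phi(z)\le\mu_iz+\rho_i$, with equality at $z_i$.

Since $\phi$ is affine near $z_i$, its slope there is $\mu_i$ and its intercept is $\rho_i$. The expansion of $\phi$ and the choice of $z_i$ give the formulas. ∎

**Claim 5.** *Algorithm 1 is a valid order. Its peak memory and its repeated work are at most, respectively,*

$$\sum_ja_j\sum_{i:\,\gamma_i\le\beta_j}\gamma_i+C\qquad\text{and}\qquad N\sum_ja_j\theta_j\sum_{i:\,\beta_j\le\gamma_i<n}\frac1{\gamma_i},$$

*where $C$ does not depend on the widths.*

**Proof.** *Validity.* Strip numbers do not decrease when we move down or right, so each tile comes after its upper and left neighbors. We show by induction that all the sets $Q_q^+$ are in memory when the evaluations of tile $Q$ end.

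The upper neighbor of $Q$, if it exists, has height $L\ge p_q$ and the same left line. By induction, it holds both the top band and the corner of $Q$. The left neighbor is symmetric. The borders cache nothing, so every nonempty piece has a supplier.

The three pieces cover $Q_q^+\setminus Q_q$. Hence $Q_q^+$ is in memory once $Q_q$ is evaluated. It contains all parents of $Q_{q+1}$, because $Q_q^+=Q_{q+1}+B_q$.

*Memory.* The sets $Q_q^+$ of the current tile contain $O(1)$ nodes. It remains to count the pieces held between two consecutive tiles.

A corner is held only for an unexecuted tile whose existing upper and left neighbors are executed. The unexecuted tiles form a union of at most $H+2\le J+2$ rectangles, according to the highest level at which their strip number differs from that of the last executed tile. Only the top left tile of a rectangle can qualify. Corners therefore take $O(1)$ memory.

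A band is held for two adjacent tiles of which only the first is executed. If their common line has level $i<H$, their strip numbers agree at all levels above $i$. By the lexicographic order, the last executed tile shares these numbers. All held bands of level $i$ thus lie along one strip of level $i+1$, which is perpendicular to them and has width at most $b_{i+1}$.

Each row or column of tiles contains at most one transition from executed to unexecuted. Hence these bands have total length at most $b_{i+1}$. Since $\mu_H=0$ and $b_i\le\gamma_i+(J+2)L$ for $i\ge1$, all bands together take at most

$$\kappa L+\sum_{i=0}^{H-1}\mu_ib_{i+1}=\sum_{i=0}^{H-1}\mu_i\gamma_{i+1}+O(1).$$

Claim 4 now gives the memory bound.

*Repeated work.* Let $O_q$ and $O'_q$ be the sums of $o_q$ over the interior horizontal and vertical lines. The borders have $o_q=D_q$. The total area evaluated in layer $q$ is therefore $(m+D_q+O_q)(n+D_q+O'_q)$. Its excess over $|\Omega_q|$ is

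$$O_q(n+D_q)+O'_q(m+D_q)+O_qO'_q. \tag{9}$$

Write $o_{q,i}$ for the value of $o_q$ at level $i$. Levels $-1$ and $0$ contribute nothing, since $\rho_0=0$. A level with $\gamma_i=n$ is the top level, is vertical, and has no interior line. Any other level has at most $m/b_i$ lines if horizontal, and at most $n/b_i$ lines if vertical.

For these remaining levels, $D_q/m\le D_q/n\le L/\gamma_i$, and

$$\frac{o_{q,i}\,o_{q,i'}}{b_ib_{i'}}\le\frac{Lo_{q,i}}{b_i^2}+\frac{Lo_{q,i'}}{b_{i'}^2}.$$

Thus (9) is at most

$$N\sum_{i:\,0<\gamma_i<n}\frac{o_{q,i}}{b_i}\left(1+\frac{(H+1)L}{\gamma_i}\right)\le N\sum_{i:\,0<\gamma_i<n}\frac{o_{q,i}}{\gamma_i}.$$

Multiply by $\bar w_q$, sum over $q$, and apply Claim 4. ∎

**Claim 6.** *If $0<v_1\le\dots\le v_J\le\infty$ and $N\sum_ja_j\theta_j/v_j\le R$, then*

$$S^*(R)\le\sum_ja_j\min\left(\frac{e^2}{4}v_j,\ 2.2\,n\right)+C.$$

**Proof.** If every $v_j$ is infinite, apply Claim 5 with all $\beta_j=n$. Otherwise $R>0$.

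Draw $\xi$ uniformly from $[0,1)$. Round each finite $v_j$ up to the next number $y_j$ of the form $e^{2(i+\xi)}$ with $i\in\mathbb Z$. Put $y_j=\infty$ if $v_j=\infty$. Let $\eta=1/(1-e^{-2})<1.2$. For finite $v_j$, the variable $\ln(y_j/v_j)$ is uniform on $[0,2)$, so

$$\mathbb E[\eta y_j]=\frac{e^2v_j}{2},\qquad\mathbb E\left[\frac{\eta}{y_j}\right]=\frac1{2v_j}.$$

Let $F=\{j:e^2v_j/4\le2.2n\}$, and define

$$P=\eta\sum_{j\in F}a_jy_j,\qquad Z=\frac{\eta N}{R}\sum_j\frac{a_j\theta_j}{y_j}>0 .$$

Then $\mathbb EP=\frac{e^2}{2}\sum_{j\in F}a_jv_j$ and $\mathbb EZ\le\frac12$. Since $\mathbb E\sqrt{PZ}\le\sqrt{\mathbb EP\,\mathbb EZ}$, some $\xi$ satisfies $PZ\le\frac{e^2}{4}\sum_{j\in F}a_jv_j$. Fix it, and run Algorithm 1 with $\beta_j=\min(n,Zy_j)$.

The finite numbers $Zy_j$ belong to one geometric progression of ratio $e^2$. By Claim 5, the repeated work is at most $N\sum_ja_j\theta_j\,\eta/(Zy_j)=R$.

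The inner sum in the memory bound is at most $\eta Zy_j$. Indeed, if it contains the term $n$, we may replace that term by $Zy_j\ge n$. The inner sum is also at most $n+\eta n\le2.2n$. Use the first estimate for $j\in F$, where the total is $PZ$, and the second for the other indices. ∎

**Proof of the upper bound in Proposition 1.** Define $v_j$ by $1/v_j=1/u_j-1/h$. By (4), Claim 6 applies. Since $1/u_j\le1/v_j+2/n$,

$$\min\left(\frac{e^2}{4}v_j,\ 2.2n\right)\le\left(\frac{e^2}{4}+4.4\right)u_j\le7u_j .$$

Multiply by $a_j$, sum over $j$, and use (5). ∎

**Proof of Proposition 2.** (a) Claim 5 with all $\beta_j=n$ gives memory at most $\kappa n+C$ and no repeated work.

For the lower bound, take $\lfloor m/n\rfloor\ge m/(2n)$ disjoint $n\times n$ blocks of outputs. A node is an ancestor of outputs in at most $L+1$ rows, and hence in at most $L+1$ blocks. At most $R/\min_q\omega_q$ nodes are evaluated more than once. Some block therefore has at most

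$$\frac{2(L+1)\,nR}{m\min_q\omega_q}$$

such ancestors. Restrict the order to this block and its ancestors, and apply Claim 3.

(b) For any feasible point of (3), the Cauchy–Schwarz inequality gives

$$\Lambda^2\le\left(\sum_j\frac{a_j}{m+n+x_j}\right)\left(K(m+n)+R\right).$$

The lower bound now follows from Proposition 1. For the two upper bounds, apply Claim 6 with $v_j=\Lambda N\sqrt{\theta_j}/R$, and Claim 5 with all $\beta_j=\min(n,KN/R)$. ∎

## Appendix C. Exact space for retaining orders

**Proof of Proposition 3.** Number the outputs in order of evaluation. Call a node *live at $t$* if it is an ancestor of an output numbered at most $t$ and of an output numbered at least $t$. A retaining order holds all these nodes when it evaluates output $t$.

Fix a channel of layer $q$, and write $D=D_q$. The ancestors of output $(i,j)$ in this channel fill the field

$$(i-1-D,i]\times(j-1-D,j].$$

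*Lower bound.* Following [1], let $t$ be the first index at which outputs $1,\dots,t$ meet all rows or all columns. This index is the same for all layers and channels.

Suppose they meet all columns. Outputs $1,\dots,t-1$ miss some row, so every column has an output numbered at most $t$ and one numbered at least $t$. Each column therefore contains output $t$, or two adjacent outputs numbered on opposite sides of $t$.

The fields of vertically adjacent outputs overlap in height $D$. Hence every vertical line through $\Omega_q$ has live length at least $D$. Lines through the field of output $t$ have live length at least $D+1$. The live area is thus at least

$$D(n+D)+(D+1)=D(n-1)+(D+1)^2. \tag{10}$$

If all rows are met instead, the same bound holds with $m\ge n$ in place of $n$. Multiply by $\bar c_q$ and sum over $q$.

*Upper bound.* Evaluate the outputs row by row. Evaluate each node just before its first dependent output, and evict it just after its last. Memory then peaks at an output $(i,j)$, and holds exactly the live nodes.

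Consider the vertical line with second coordinate $y$. Its live part is contained in

- $(i-D,i]$ if $y\le j-1-D$;
- $(i-1-D,i-1]$ if $y>j$;
- $(i-1-D,i]$ otherwise.

Integrating over $y$ shows that the live area is at most (10), which matches the lower bound. ∎
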